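# A Tight Size Bound for Networks with Unit Node Capacities in Which Every Maximal Flow Nearly Meets the Demand

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider acyclic networks with $n$ sources, $n$ sinks and unit node capacities. For all supplies and demands in $[0,1]$, the minimum maximal flow is required to be at least $1-\varepsilon$ times the smaller of total supply and total demand. We prove that, for $0\le\varepsilon\le1/2$, the least number of edges of such a network is $\Theta(n\log\kappa)$, where $\kappa=\min\{n,1/\varepsilon\}$. The construction is explicit and has bounded degrees. The lower bound is $(6-o(1))\,n\log_2\kappa$ as $\kappa\to\infty$. As an application, every acyclic strictly nonblocking network, whatever its depth, has at least $(6-o(1))\,n\log_2n$ edges. Such networks are therefore larger than optimal rearrangeable networks by a factor of at least $\log_23-o(1)$.

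**Key words:** maximal flows, uncontrollable flows, network design, nonblocking networks, expanders

## 1 Introduction

By a *network* $N$ we mean a directed graph $G=(V,E)$ without loops or parallel edges, together with disjoint sets $S$ of *sources* and $T$ of *sinks*, where $|S|=|T|=n\ge2$. No edge enters $S$ and no edge leaves $T$. The nodes of $S\cup T$ are *terminals*, and an elementary directed path from $S$ to $T$ is a *route*. Except in Section 2.3, $G$ is acyclic. Disjoint always means node-disjoint, and logarithms are to base 2.

A *load* is a function $c:S\cup T\to[0,1]$, which gives the supplies and demands. We put $c(v)=1$ at all other nodes and regard $c(v)$ as the capacity of node $v$. This defines an ordinary two-terminal network $N(c)$ as follows. Split each node $v$ into an edge of capacity $c(v)$, join a new node $s$ to the sources, join the sinks to a new node $t$, and give all remaining edges capacity one.

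A feasible $s$-$t$ flow $\xi$ is *maximal* if no other feasible flow $\eta$ satisfies $\eta\ge\xi$. Write $\|\xi\|$ for the value of $\xi$, and let

$$\gamma^*(c)=\min\{\|\xi\|\mid \xi\text{ is a maximal flow of }N(c)\},\qquad \mu(c)=\min\{c(S),c(T)\}.$$

No feasible flow has value above $\mu(c)$. We say that $N$ has *efficiency* $1-\varepsilon$ if $\gamma^*(c)\ge(1-\varepsilon)\mu(c)$ for every load $c$. The subject of this paper is the design problem

$$D:\qquad f(n,\varepsilon)=\min\{|E|\mid N\text{ has }n\text{ sources, }n\text{ sinks and efficiency }1-\varepsilon\}.$$

The node capacities are essential, since otherwise a single hub would solve the problem. We always take $0\le\varepsilon\le1/2$ and put $\kappa=\min\{n,1/\varepsilon\}$, with $\kappa=n$ for $\varepsilon=0$.

The value $\gamma^*$ is the throughput that can be guaranteed when users choose their own paths and cannot be made to change them. Shi and Yamamoto [15] proved that computing it is $\mathcal{NP}$-hard and gave global optimization algorithms; see also [6]. The underlying theory of uncontrollable flows is due to Iri [7], who asked whether one can design a network in which no congestion occurs. Problem $D$ is a quantitative form of that question.

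Two related cases, both for 0-1 loads, are classical. If the flow is controlled, so that only the *maximum* flow has to equal $\mu(c)$, the network is a superconcentrator and $O(n)$ edges suffice [16, 10]. If *every maximal* flow has to equal $\mu(c)$, the network is strictly nonblocking in the sense of Clos [4], and its least size is $\Theta(n\log n)$ [14, 2]. We determine the order for every $\varepsilon$ (Theorem 3.5):

$$f(n,\varepsilon)=\Theta(n\log\kappa). \tag{1.1}$$

The implied constants are absolute. Thus, for fixed $\varepsilon>0$, a network of linear size can do without any control of the flow.

We also prove the sharper lower bound (Corollary 2.9)

$$f(n,\varepsilon)\ge n\,(6\log\kappa-18\log\log\kappa-57). \tag{1.2}$$

Its proof applies to acyclic strictly nonblocking networks and gives $(6-o(1))\,n\log n$ edges. Earlier lower bounds for these networks include Pippenger's $3n\log_3n-O(n)$, proved for nonblocking concentrators [9], and his $6n\log_6n-O(n)\approx2.32\,n\log n$, proved for rearrangeable networks [11]. A bound that also holds for rearrangeable networks cannot exceed the size $(6+o(1))\,n\log_3n\approx3.79\,n\log n$ of the Beneš networks [3]. Our bound does exceed it, and so separates the two classes (Theorem 4.2). Friedman [5] obtained a separation for fixed depth. We know of none for unrestricted depth.

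## 2 Lower Bounds for the Problem

Given a feasible flow, call a node $v$ *saturated* if the flow through it equals $c(v)$, and *open* otherwise. A path is open if all its nodes are open.

**Lemma 2.1** *A feasible flow $\xi$ is maximal if and only if there is no open route.*

*Proof:* Along an open route every edge of the corresponding $s$-$t$ path has spare capacity, so $\xi$ can be increased. Conversely, let $\eta\ge\xi$ be feasible and $\eta\neq\xi$. Since the graph is acyclic, the support of $\eta-\xi$ contains an $s$-$t$ path. The corresponding route is open. □

A *state* is a family $R$ of disjoint routes. Deleting its nodes leaves a network $N-R$ with $n-|R|$ sources and as many sinks. A pair $(U,W)$ with $U\subseteq S$ and $W\subseteq T$ is *blocked* by $R$ if $R$ avoids $U\cup W$ and meets every route from $U$ to $W$. Define the *loss* of $N$ by

$$\lambda(N)=\max\{\min\{|U|,|W|\}\mid (U,W)\text{ is blocked by some state}\}.$$

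Subdividing an edge does not change the loss. Neither does deleting an edge or a nonterminal node that lies on no route.

**Lemma 2.2** *(i) $\lambda(N-R)\le\lambda(N)$ for every state $R$. (ii) If $N$ has efficiency $1-\varepsilon$, then $\lambda(N)\le\varepsilon n$.*

*Proof:* (i) A pair blocked by $R'$ in $N-R$ is blocked by $R\cup R'$ in $N$.

(ii) Let $R$ block $(U,W)$, where $|U|=|W|=\lambda(N)$. Let $c$ be one on $U\cup W$ and on the terminals of $R$, and zero on the other terminals. Send one unit along each route of $R$. Every route then contains a saturated node, so this flow is maximal. Hence $|R|\ge(1-\varepsilon)(|R|+\lambda(N))$, which gives

$$\lambda(N)\le\varepsilon(|R|+\lambda(N))\le\varepsilon n. \qquad\square$$

### 2.1 Blocking Algorithm over a Section

A node set $K$ is *linked from* a set $A$ if there are $|K|$ disjoint paths that start in $A$ and end at the nodes of $K$. The term *linked to* is defined symmetrically. The next lemma is a standard consequence of Menger's theorem (compare [8]).

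**Lemma 2.3** *Let $Z\subseteq V$, and let $A$ be the set of first nodes of a maximum family $Q$ of disjoint paths from $S$ to $Z$. Then $|A|\le|Z|$, and every $K\subseteq Z$ that is linked from $S$ is linked from $A$.*

*Proof:* The inequality is clear. By Menger's theorem, some set $C$, consisting of one node from each path of $Q$, meets all paths from $S$ to $Z$.

Take disjoint paths linking $K$ from $S$. On each of them, find the last node $z$ in $C$, and replace the part before $z$ by the part before $z$ of the path of $Q$ through $z$. The new initial parts are mutually disjoint, and so are the old final parts. Apart from the joining nodes, all these parts avoid $C$. Any other node common to an initial and a final part would give a path from $S$ to $Z$ that avoids $C$. Hence the new paths are disjoint. □

A *section* is a node set $M$ that contains exactly one node of every route. For a set $X$ of terminals, let $M(X)$ be the set of nodes of $M$ lying on a route with an end in $X$. We write $M(v)$ for $M(\{v\})$.

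Given $U\subseteq S$ and $W\subseteq T$, the following algorithm first packs as many routes as possible through the part of $M$ that both sets can use. It then moves the ends of these routes into two sets $A$ and $B$. The point is that $A$ depends only on $W$, and $B$ only on $U$. Ties are broken by a fixed rule.

**Algorithm I**

**Step 0:** Let $M_0:=M(U)\cap M(W)$.

**Step 1:** Find a maximum family of disjoint paths from $S$ to $M(W)$, and let $A(W)$ be the set of their first nodes. Find a maximum family of disjoint paths from $M(U)$ to $T$, and let $B(U)$ be the set of their last nodes.

**Step 2:** Find a largest state whose routes all pass through $M_0$. Let $K$ be the set of its nodes in $M$.

**Step 3:** Link $K$ from $A(W)$ and to $B(U)$. Join the two paths at each node of $K$, and output the resulting family $R$.

**Theorem 2.4** *Algorithm I produces a state that blocks $(U\setminus A(W),\,W\setminus B(U))$.*

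*Proof:* The set $K\subseteq M(W)$ is linked from $S$, and hence from $A(W)$ by Lemma 2.3. By symmetry it is linked to $B(U)$. So Step 3 can be carried out.

Suppose that the first half ending at $k\in K$ meets the second half starting at another node $k'\in K$. Then there is a path from $k'$ to $k$. It extends to a route with two nodes in $M$, which is impossible. Thus $R$ is a state, and its terminals lie in $A(W)\cup B(U)$.

Every route from $U$ to $W$ passes through $M_0$. If such a route avoided $R$, we would have $|K|+1$ disjoint routes through $M_0$, contrary to Step 2. □

**Corollary 2.5** *Let $g$ be an integer with $\lambda(N)<g\le n/2$. Every section $M$ satisfies*

$$\sum_{u\in S}|M(u)|+\sum_{v\in T}|M(v)|>\frac{n^2}{4g}.$$

*Proof:* Choose $U\subseteq S$ and $W\subseteq T$ independently and uniformly among the subsets of size $2g$. By Theorem 2.4, every outcome satisfies

$$|U\cap A(W)|+|W\cap B(U)|>g.$$

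Since $A(W)$ is independent of $U$ and $|A(W)|\le\sum_{v\in W}|M(v)|$, we have

$$\mathbb E\,|U\cap A(W)|=\frac{2g}{n}\,\mathbb E\,|A(W)|\le\Big(\frac{2g}{n}\Big)^2\sum_{v\in T}|M(v)|.$$

The symmetric bound holds for $\mathbb E\,|W\cap B(U)|$. Adding the two bounds gives the result. □

### 2.2 Deletion of Heavy Routes

Call $N$ *reduced* if every edge and every nonterminal node lies on a route. The *weight* of a route is the number of edges of $N$ with at least one end on it. Let $\tau$ be the largest weight of a route. In a reduced network all degrees and all path lengths are at most $\tau$.

Let $\alpha(w)$ be the number of sources from which $w$ can be reached, and let $\beta(w)$ be the number of sinks that can be reached from $w$. Here each node reaches itself. We estimate

$$\Phi=\sum_{y\in V\setminus(S\cup T)}\alpha(y)\beta(y)$$

from both sides.

**Lemma 2.6** *Let $N$ be reduced, let $g>\lambda(N)$ be an integer, and put $x=n/g$. If $|E|\le dn$ and $1\le d\le x/16$, then*

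$$\Phi>\frac{nx^2}{128\,d\,\tau}.$$

*Proof:* Put $\theta=x/(16d)\ge1$ and $L=\{w\in V\setminus T\mid\alpha(w)\le\theta\}$. Then $S\subseteq L$. Since $\alpha$ does not decrease along edges, no edge enters $L$ from outside. Each route therefore uses exactly one edge of the set $F$ of edges leaving $L$.

Subdivide the edges of $F$. The new nodes form a section. The new node on $(w,y)$ lies on routes from $\alpha(w)$ sources and on routes to $\beta(y)$ sinks. By Corollary 2.5,

$$\sum_{(w,y)\in F}\big(\alpha(w)+\beta(y)\big)>\frac{nx}{4}.$$

The terms $\alpha(w)$ contribute at most $dn\theta=nx/16$. The terms $\beta(y)$ with $y\in T$ contribute at most $dn\le nx/16$. So the other terms $\beta(y)$ sum to more than $nx/8$. Each of these nodes $y$ is nonterminal, has $\alpha(y)>\theta$, and is the head of at most $\tau$ edges. Hence $\Phi>\theta nx/(8\tau)$. □

The opposite estimate weights paths by reciprocals of degrees, as in the counting argument of Pippenger and Yao [13]. We apply the weights in both directions, so that entering and leaving edges are both counted.

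**Lemma 2.7** *If $N$ is reduced and has a route, then $\Phi\le n\tau2^{\tau/3}$.*

*Proof:* The *height* of a node is the largest number of edges on a path ending at it. Heights increase strictly along edges, and nonterminal nodes have heights in $\{1,\dots,\tau\}$.

Fix $i$. Consider the triples $(u,y,v)$ in which $y$ is a nonterminal node of height $i$, the source $u$ reaches $y$, and $y$ reaches the sink $v$. Let $Z$ be their number, and suppose that $Z>0$. It suffices to prove

$$\tau\ge3\log(Z/n). \tag{2.1}$$

Let $G_1$ consist of the edges whose head has height at most $i$, and let $G_2$ consist of the edges whose tail has height at least $i$. These graphs have no common edge. Fix a shortest path $P_{uy}$ for each pair $(u,y)$ that occurs, and a shortest path $P_{yv}$ for each pair $(y,v)$ that occurs. The former paths lie in $G_1$ and the latter in $G_2$.

Write $P_{uy}=(w_0,\dots,w_p)$, and let $d^+$ and $d^-$ denote out-degree and in-degree in $G_1$. Then $d^-(w_0)=d^+(w_p)=0$. The path is shortest and the graph is acyclic, so the only edges joining two nodes of the path are its own $p$ edges. The number $X_1$ of edges of $G_1$ with an end on $P_{uy}$ is therefore

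$$X_1=\sum_{h=1}^{p}\big(d^+(w_{h-1})+d^-(w_h)-1\big).$$

Every positive integer $j$ satisfies $j-\frac12\ge\frac32\log j$. Indeed, this holds for $j=1,2,3$, and from then on the left side has the larger increments. Thus

$$X_1\ge\frac32\Big(\sum_{h=1}^p\log d^+(w_{h-1})+\sum_{h=1}^p\log d^-(w_h)\Big). \tag{2.2}$$

Now choose $(u,y,v)$ uniformly among the $Z$ triples, and let $H$ denote entropy. A random walk in $G_1$ that starts at $u$ and chooses leaving edges uniformly follows $P_{uy}$ with probability $\prod_h1/d^+(w_{h-1})$, and then stops. For fixed $u$ these numbers sum over $y$ to at most one. Gibbs' inequality gives

$$H(y\mid u)\le\mathbb E\sum_h\log d^+(w_{h-1}).$$

The backward walk from $y$ gives $H(u\mid y)\le\mathbb E\sum_h\log d^-(w_h)$ in the same way. By (2.2),

$$\mathbb E X_1\ge\tfrac32\big(H(y\mid u)+H(u\mid y)\big).$$

Let $X_2$ be the number of edges of $G_2$ with an end on $P_{yv}$. No edge of $G_2$ enters a node of height $i$ or leaves a sink. The same argument therefore yields

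$$\mathbb E X_2\ge\tfrac32\big(H(y\mid v)+H(v\mid y)\big).$$

Given $y$, the terminals $u$ and $v$ are independent, so $H(u\mid y)+H(v\mid y)=\log Z-H(y)$. Also $H(y\mid u)=H(u\mid y)+H(y)-H(u)$, and likewise for $v$. Hence the four conditional entropies add up to

$$2\log Z-H(u)-H(v)\ge2\log(Z/n).$$

The two paths together form a route of weight at least $X_1+X_2$. So $\tau\ge\mathbb E(X_1+X_2)$, and (2.1) follows. □

We now occupy heavy routes one after another. Passing to the network that remains after some routes are occupied is a familiar device for nonblocking networks; compare [9, 5].

**Theorem 2.8** *Let $N$ be acyclic, let $g>\lambda(N)$ be an integer, and suppose that $x=n/g\ge2$. Then*

$$|E|\ge n\,(6\log x-18\log\log x-51).$$

*Proof:* Put $\ell=\log x$. The convex function $6\ell-18\log\ell-51$ is negative at $\ell=1$ and at $\ell=20$. We may assume that it is positive, so that $\ell>20$ and hence $x\ge96\ell^3$. We may also assume that $|E|\le6n\ell$.

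Let $N_n$ be the reduced form of $N$. As long as $m\ge n/\ell$, obtain $N_{m-1}$ from $N_m$ by deleting the nodes of a route of largest weight $\tau_m$ and reducing again. The network $N_m$ has $m$ sources and $m$ sinks, and $\lambda(N_m)<g$ by Lemma 2.2. With $d=6\ell^2$, it has at most $dm$ edges, and

$$m/g\ge x/\ell\ge16d.$$

In particular $\lambda(N_m)<m$, so $N_m$ does have a route. Lemmas 2.6 and 2.7 give

$$\tau_m^2\,2^{\tau_m/3}>\frac{(m/g)^2}{128d}\ge\frac{x^2}{768\,\ell^4}.$$

If $\tau_m<6\ell$, this implies $2^{\tau_m/3}>x^2/(2^{15}\ell^6)$. So in every case

$$\tau_m\ge6\ell-18\log\ell-45.$$

The edges counted by $\tau_m$ are absent from $N_{m-1}$, so no edge is counted twice. There are at least $n-n/\ell$ steps. Therefore

$$|E|\ge n(1-1/\ell)(6\ell-18\log\ell-45)\ge n(6\ell-18\log\ell-51). \qquad\square$$

**Corollary 2.9** $f(n,\varepsilon)\ge n\,(6\log\kappa-18\log\log\kappa-57)$.

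*Proof:* The bound is trivial for $\kappa<4$. Otherwise take $g=\lfloor\varepsilon n\rfloor+1$. Then $g>\lambda(N)$ by Lemma 2.2, and $\kappa/2\le n/g\le\kappa$. Apply Theorem 2.8. □

### 2.3 Networks with Cycles

In this subsection $G$ may have cycles. A *u-flow* [7, 15] is a nonnegative combination of elementary $s$-$t$ paths. A feasible u-flow $\xi$ is maximal if no other feasible u-flow $\eta$ satisfies $\eta\ge\xi$. In an acyclic network these notions agree with those used above. A simpler argument, with a worse constant, covers this model.

**Theorem 2.10** *Suppose that, for every load $c$, every maximal u-flow of $N(c)$ has value at least $(1-\varepsilon)\mu(c)$. Then $|E|\ge\frac15n\log\kappa$.*

*Proof:* We first check that $\lambda(N)\le\varepsilon n$ still holds. Let $\xi$ be the flow built in the proof of Lemma 2.2(ii). The feasible u-flows form a polytope, so some maximal u-flow $\eta$ satisfies $\eta\ge\xi$. Every route contains a node saturated by $\xi$. Hence the support of $\eta-\xi$ contains no $s$-$t$ path, and $\|\eta\|=\|\xi\|$. The rest of that proof is unchanged.

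Every source has a leaving edge, as the load that is one at this source and at one sink, and zero at the other terminals, shows. So $|E|\ge n$, and we may assume that $\log\kappa>5$.

Put $g=\lfloor\varepsilon n\rfloor+1$, so that $n/g\ge\kappa/2>16$, and put $\sigma=2|E|/n$. Call a route *heavy* if the out-degrees of its nodes sum to more than $\sigma$. Let $R$ be an inclusionwise maximal family of disjoint heavy routes. Then $|R|<n/2$.

A route that avoids $R$ is not heavy. Since $j\le2^j$, a random walk from its source follows it with probability at least $2^{-\sigma}$. So at most $2^\sigma$ such routes start at any source. Take a set $U$ of $g$ sources not used by $R$. At most $g2^\sigma$ sinks can be reached from $U$ in $N-R$. Fewer than $g$ other sinks remain in $N-R$, because $\lambda(N)<g$. Hence $n/2<g2^\sigma+g$, and $2^\sigma>n/(4g)\ge\kappa/8$. We conclude that

$$|E|>\tfrac12n(\log\kappa-3)\ge\tfrac15n\log\kappa. \qquad\square$$

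## 3 Construction of Efficient Networks

If a flow of value $r$ falls short of $(1-\varepsilon)\mu(c)$, then more than $\varepsilon r$ sources are open. In a network of bounded degree, the flow may be large enough to saturate as many nodes as these sources have neighbours. We first build an *amplifier*, in which these sources nevertheless reach $2r$ nodes by open paths. A *core* of linear size then joins such a set to the corresponding set on the side of the sinks.

We use explicit expanders in the following form. There is a constant $\Delta\ge2$, a power of two, such that for every $m$ one can construct in polynomial time a $\Delta$-regular multigraph on $m$ nodes whose nontrivial eigenvalues have absolute value at most $\Delta/2$. This follows from the expander families in [1, Chapter 21] by adding loops and taking a fixed power.

Let $X(m,k)$ be the bipartite double cover of the $k$-th power of this multigraph. It has $m$ nodes on each side and degree $\Delta^k$. By the expander mixing lemma, the number $e(I,J)$ of edges between sets $I$ and $J$ on opposite sides satisfies

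$$\Big|\,\Delta^{-k}e(I,J)-\frac{|I||J|}{m}\Big|\le2^{-k}\sqrt{|I||J|}. \tag{3.1}$$

When $X(m,k)$ is used as a part of a network, its edges are directed from left to right and parallel edges are merged.

**Lemma 3.1** *(i) If $e(I,J)=0$, then $|I||J|\le4^{-k}m^2$. (ii) If at least half of the edges at $I$ end in $J$, then $|J|\ge\min\{m/4,\ 4^{k-2}|I|\}$.*

*Proof:* Part (i) is immediate from (3.1). For (ii), let $I\ne\emptyset$. Then (3.1) gives $\frac12\le|J|/m+2^{-k}\sqrt{|J|/|I|}$, and one of the two terms is at least $\frac14$. □

### 3.1 The Amplifier

For each power of two $a$ we define a *block* $B_a$ with $a$ entries and $4a$ exits. The block is a version of the construction of Bassalygo and Pinsker [2].

In $B_1$ the entry is joined to four exits. To form $B_{2a}$, take two copies of $B_a$ and two new groups of $4a$ nodes. Join the exits of each copy to each new group by $X(4a,2)$. The entries are those of the two copies, and the exits are the $8a$ new nodes. The block $B_a$ has bounded degrees and $O(a\log 2a)$ edges.

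**Lemma 3.2** *Let $B_a$ be part of a network. Suppose that edges from outside enter it only at its entries, and that its other nodes are nonterminal. For every feasible flow, each open entry reaches at least $2a$ exits by open paths.*

*Proof:* All flow through the exits of a block comes through its entries. So at most $a$ exits of $B_a$ are saturated, and the same holds for every subblock with its own value of $a$. This settles the case $a=1$.

An open entry of $B_{2a}$ reaches, by induction, at least half of the exits of its copy of $B_a$. By Lemma 3.1(i), these exits are adjacent to at least $7/8$ of each new group, that is, to at least $7a$ new nodes. At most $2a$ of those are saturated, which leaves at least $5a\ge4a$. □

Blocks protect isolated open sources. They give little gain when the open sources are crowded into a few blocks. We therefore use two rounds of blocks, and scatter the exits of each first block over many second blocks.

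Let $n$ be a power of two. For $\varepsilon>0$, let $k$ be the least integer with $4^k\ge4/\varepsilon$, and put $a=\Delta^k/4$.

*Case 1: $\varepsilon>0$ and $a\le n$.* Put $b=n/a$. Place a copy of $B_a$ at each left node of $X(b,k)$, and a copy of $B_{4a}$ at each right node. The entries of the left blocks are the $n$ sources. Each node of $X(b,k)$ has degree $4a$. So we can let each edge of $X(b,k)$ identify one exit of its left block with one entry of its right block, using every such exit and entry exactly once.

*Case 2: $\varepsilon=0$ or $a>n$.* Take one copy of $B_n$, with the sources as entries, and identify its exits with the entries of one copy of $B_{4n}$.

In both cases the second round has $16n$ exits, which we call the exits of the amplifier. The amplifier has $O(n\log\kappa)$ edges. Indeed, in Case 1 we have $\log a\le\log n$ and $\log a=O(\log(1/\varepsilon))$. In Case 2 either $\varepsilon=0$, or $\log n<\log a=O(\log(1/\varepsilon))$.

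**Lemma 3.3** *Let $1\le r\le n$. If a feasible flow leaves a nonempty set $U$ of at least $\varepsilon r$ sources open, then at least $2r$ exits of the amplifier are reached from $U$ by open paths.*

*Proof:* In Case 2, two applications of Lemma 3.2 give $8n$ such exits.

In Case 1, let $I$ be the set of left blocks that meet $U$, so that $|I|\ge|U|/a$. Let $J$ be the set of right blocks having an entry that is reached from $U$ by an open path. By Lemma 3.2, at least half of the edges of $X(b,k)$ at $I$ end in $J$. By the same lemma, at least $8a$ exits are reached in each block of $J$. By Lemma 3.1(ii), the total is at least

$$8a|J|\ge\min\{2ab,\ 8a\cdot4^{k-2}|I|\}\ge\min\{2n,\ 2|U|/\varepsilon\}\ge2r. \qquad\square$$

### 3.2 The Core

The core follows the halving pattern of recursive superconcentrators [10, 12]. For $0\le i\le\log n$, take node sets $L_i$ and $R_i$ of size $m_i=16n/2^i$, and add the following edges.

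1. For $i<\log n$, divide $L_i$ into two halves and join each half to $L_{i+1}$ by $X(m_{i+1},3)$.
2. Join $R_{i+1}$ to $R_i$ by the mirror image of these edges.
3. For every $i$, join $L_i$ to $R_i$ by $X(m_i,4)$.

The core is acyclic, has bounded degrees, and has $O(n)$ edges. Identify $L_0$ with the exits of the amplifier. Attach a mirror image of the amplifier that leads from $R_0$ to the sinks. Call the resulting network $N_{n,\varepsilon}$.

**Lemma 3.4** *Let $\xi$ be a feasible flow in $N_{n,\varepsilon}$ under any load, and let $\max\{1,\|\xi\|\}\le r\le n$. For any set of at least $2r$ open nodes of $L_0$ and any set of at least $2r$ open nodes of $R_0$, there is an open path from the first set to the second.*

*Proof:* A route meets each of the sets $L_i$ and $R_i$ at most once. So each of them contains at most $r$ saturated nodes. Let $j$ be the largest index with $m_j\ge16r$. It exists because $r\le n$, and $m_j<32r$ because $r\ge1$.

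We claim that, for $i\le j$, at least $2r$ nodes of $L_i$ are reached by open paths from the first set. This holds for $i=0$. If it holds for some $i<j$, then one half of $L_i$ contains at least $r$ reached nodes. By Lemma 3.1(ii) they have at least $\min\{m_{i+1}/4,\,4r\}=4r$ neighbours in $L_{i+1}$. At least $3r$ of these are open, which proves the claim.

Symmetrically, at least $2r$ nodes of $R_j$ have open paths to the second set. Since $(2r)^2>4^{-4}m_j^2$, Lemma 3.1(i) provides an edge between the two sets obtained in $L_j$ and $R_j$. □

**Theorem 3.5** *There is an absolute constant $C$ such that, for all $n\ge2$ and $0\le\varepsilon\le1/2$,*

$$\tfrac15\,n\log\kappa\le f(n,\varepsilon)\le C\,n\log\kappa .$$

*The upper bound is attained by acyclic networks of bounded degree that can be constructed in polynomial time.*

*Proof:* The lower bound is Theorem 2.10. For the upper bound we may assume that $n$ is a power of two, since deleting surplus terminals has the same effect as giving them load zero. The size, the degrees and the constructibility of $N_{n,\varepsilon}$ follow from its description. It remains to prove that it has efficiency $1-\varepsilon$.

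Let $\xi$ be feasible for a load $c$, and suppose that $\|\xi\|<(1-\varepsilon)\mu(c)$. Put $r=\max\{1,\|\xi\|\}\le n$. The unused supply is

$$c(S)-\|\xi\|>\varepsilon\mu(c)\ge\varepsilon\|\xi\|,$$

and each source accounts for at most one unit of it. So the set of open sources is nonempty and has at least $\varepsilon r$ elements. The same holds for the open sinks.

By Lemma 3.3 and its mirror image, at least $2r$ nodes of $L_0$ are reached from $S$ by open paths, and at least $2r$ nodes of $R_0$ reach $T$ by open paths. Lemma 3.4 completes an open route. By Lemma 2.1, $\xi$ is not maximal. □

## 4 Strictly Nonblocking Network Problem

We now turn to the special case of zero loss. A network is *strictly nonblocking* if, for every state, every unused source can be joined to every unused sink by a route that avoids the state. This says exactly that $\lambda(N)=0$. A network is *rearrangeable* if, for every bijection $\pi:S\to T$, some state joins each source $u$ to $\pi(u)$. In switching theory the edges are called crosspoints.

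Let $f_{\rm sn}(n)$ and $f_{\rm re}(n)$ be the least numbers of edges of acyclic networks of these two kinds, with no restriction on depth or degree. A strictly nonblocking network is rearrangeable, since the routes can be added one at a time. Hence $f_{\rm sn}(n)\ge f_{\rm re}(n)$.

**Theorem 4.1** *For every $n\ge2$,*

$$f_{\rm sn}(n)\ge n\,(6\log n-18\log\log n-51).$$

*Moreover, for fixed $0<\theta<6$, every acyclic network with at most $\theta n\log n$ edges has loss at least $n^{1-\theta/6-o(1)}$.*

*Proof:* The first assertion is Theorem 2.8 with $g=1$. For the second, take $g=\lambda(N)+1$ and $x=n/g$. Either $x<2$, or Theorem 2.8 gives $6\log x\le\theta\log n+18\log\log n+51$. In both cases

$$\lambda(N)+1\ge\frac{n^{1-\theta/6}}{2^9(\log n)^3}. \qquad\square$$

**Theorem 4.2**

$$\liminf_{n\to\infty}\frac{f_{\rm sn}(n)}{f_{\rm re}(n)}\ge\log3>1.58 .$$

*Proof:* We use the classical three-stage construction [3]. Three rearrangeable networks with $m$ sources each, placed between two columns of $m$ complete $3\times3$ bipartite graphs, form a rearrangeable network with $3m$ sources. Start from the complete $q\times q$ bipartite graph and apply this step $p$ times. The result has $n'=q3^p$ sources and $(6p+q)n'$ edges.

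Let $p$ be the largest integer with $3^p\le n/\sqrt{\log n}$, and let $q=\lceil n/3^p\rceil$. Then $q=O(\sqrt{\log n})$ and $n\le n'\le(1+o(1))n$. Deleting the surplus terminals gives $f_{\rm re}(n)\le(6+o(1))\,n\log_3n$. Now apply Theorem 4.1. □

## 5 Conclusion

With unit node capacities, keeping the minimum maximal flow within a factor $1-\varepsilon$ of $\mu(c)$ for every load takes $\Theta(n\log\min\{n,1/\varepsilon\})$ edges. By Theorems 2.10 and 3.5, the order is the same for Iri's u-flows when cycles are admitted. In the acyclic case with zero loss, the lower bound shows that letting users choose their routes costs a constant factor more than central rearrangement, even at unrestricted depth.

The leading constant remains undetermined. The coefficient 6 is proved only for acyclic networks, and the constant $C$ of our construction is much larger. We do not know whether $f_{\rm sn}(n)/(n\log n)$ converges.
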